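\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Clustering in Two Dimensions without Summability:\\ Optimal Normal Approximation and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of the normal approximation to an M-estimator when sampling or assignment in a finite population is clustered in two dimensions. The bound is uniform over convex sets, uses moments of any order $p>2$, and needs no summability condition on cluster sizes. Its order is attained under one-way clustering, so it cannot be improved. We then show that the $t$-test based on the sum of the two one-way variance estimators is valid under the same conditions, with the same error bound when $p\ge6$.

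\bigskip
\noindent\textbf{Keywords}: \textit{Berry--Esseen bound; Two-way clustering; M-estimation; Design-based inference; Dependency graph}

\bigskip
\noindent\textbf{JEL classification}: \textit{C12, C13, C21}
\end{abstract}

\section{Introduction}

Much of empirical economics reports cluster-robust confidence intervals, and some studies cluster on two dimensions at once. These intervals rest on a normal approximation. With one dimension, cluster totals are independent, and classical results tell us when the approximation holds and how accurate it is. With two dimensions there are no independent blocks. In this paper, we find the worst-case order of the approximation error for M-estimators under two-way clustering, in terms of the cluster sizes, the variance, and the number of moments.

We work in the finite population framework of Xu and Yap (2024), where potential outcomes are fixed and uncertainty comes from sampling and assignment. Let $M_c$ be the size of cluster $c$, where $c$ runs over both dimensions, and let $\lambda_M$ be the smallest eigenvalue of the variance of the summed score. Their main theorem (Theorem 2.3 there) gives asymptotic normality under fourth moments, $\max_cM_c^2/\lambda_M\to0$, and the summability condition $\sum_cM_c^2/\lambda_M=O(1)$. The last condition asks the variance to be of the largest order that the cluster sizes permit. On an $n\times n$ layout it requires $\lambda_M\asymp n^3$, whereas the non-normal example of Menzel (2021) has $\lambda_M\asymp n^2$.

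We show that a single ratio governs the problem. With $p>2$ moments and sampling probability $\rho_M$, let
\[
\ell_M:=\Big(\rho_M\sum_cM_c^p\Big/\lambda_M^{p/2}\Big)^{1/(p-2)}.
\]
For smooth objective functions, the distribution of the standardized estimator is within a constant times $\ell_M^{\min\{1,p-2\}}$ of the normal on every convex set. One-way clustered populations attain this order, however unbalanced the clusters are. On the $n\times n$ layout, the requirement falls from $n^3$ to $\lambda_M/n^{2+2/p}\to\infty$.

The result follows from a new multivariate Berry--Esseen theorem for sums with a dependency graph. Two obstacles arise. When the variance is small, the usual third-moment error term can diverge even though the sum is nearly normal. We bound the low-order cumulants through the high-order ones, so that this term never appears. When scores are unbounded, a large neighborhood sum can push the estimator onto the boundary of the convex set. We control this event by following a chain of neighbors with increasingly large scores.

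Turning to variance estimation, Xu and Yap (2024) show that the estimator of Cameron, Gelbach, and Miller (2011) can be too small in finite populations, while the CGM2 estimator of Davezies, D'Haultf\oe uille, and Guyonvarch (2018) is conservative. Their consistency argument imposes a further summability condition on each dimension. We show that $\ell_M\to0$ suffices. With six moments, coverage falls short of the nominal level by at most a constant times $\ell_M$.

Our results relate to three strands of literature. The first is design-based inference (Abadie, Athey, Imbens, and Wooldridge (2020, 2023); Xu and Yap (2024)). Recent contributions include Tian, Liu, Shi, and Ding (2026) on two-sided randomization and Yap (2026) on variance estimation with heterogeneous means. The second is limit theory for clustered data. Hansen and Lee (2019) treat one dimension, and Yap (2023) treats two under summability. Jing and Mikusheva (2026) prove a central limit theorem for regression without exchangeability, and Hounyo, Lin, Song, and Wang (2026) study uniform inference. Both of these papers generate the data from latent row, column, and cell shocks, a representation that we do not need.

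The third strand, and the closest technically, is normal approximation for dependency graphs. For a scalar sum with unit variance and maximum degree $D$, Janisch (2026) proves the Kolmogorov bound $C(D+1)^{p-1}\sum_i\E|\xi_i|^p$ for $2<p\le3$, as conjectured by Janisch and Leh\'ericy (2024). We claim no novelty in that case. Earlier bounds include Chen and Shao (2004) and Cai, Shao, and Zhang (2026), and, for convex sets, Chen and Fang (2011) and Fang (2016). All of these contain a term of third or lower order that stops being small as the variance shrinks. Janson (1988) uses higher cumulants to obtain a limit theorem at smaller variances, but gives no rate. We obtain the optimal rate for every $p>2$, for vectors, and for nonlinear estimators.

\section{Asymptotic Properties of M-estimators}

\subsection{Setup}

A population of $M$ units is partitioned in two ways, into $G$ clusters and into $H$ clusters. Unit $i$ belongs to clusters $g(i)$ and $h(i)$. Sums over $c$ run over all $G+H$ clusters, and $\cN_i$ is the set of units that share a cluster with $i$, including $i$ itself. Each unit has fixed attributes, a fixed potential outcome function $y_i(\cdot)$, a random assignment $X_i$, and the outcome $Y_i=y_i(X_i)$. The sampling indicator is $R_i$, and $N=\sum_iR_i$. All of these objects may change with $M$.

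Write $q_i(\theta)$ for the objective function of unit $i$, which is random only through $X_i$, and $m_i(\theta)$ for its gradient in $\theta\in\Theta\subset\mathbb R^k$. The estimand and a measurable estimator are
\begin{equation}
\theta_M^*=\arg\min_{\theta\in\Theta}Q_M(\theta),\quad Q_M(\theta):=\frac1M\sum_i\E[q_i(\theta)],\qquad
\hat\theta_N\in\arg\min_{\theta\in\Theta}\sum_iR_iq_i(\theta).
\end{equation}
Individual scores need not have mean zero. Define
\begin{equation}
\Sigma_M:=\mathbb V\Big[\sum_iR_im_i(\theta^*_M)\Big],\quad
L_M:=\frac1M\sum_i\E[\nabla m_i(\theta^*_M)],\quad
V_M:=\frac{L_M^{-1}\Sigma_ML_M^{-1}}{\rho_MM}.
\end{equation}

\begin{assumption}\label{as1}
Every unit is sampled with probability $\rho_M\in(0,1]$, and $(R_i)_{i\le M}$ is independent of $(X_i)_{i\le M}$.
\end{assumption}

\begin{assumption}\label{as2}
If no unit of a set $A$ shares a cluster with a unit of a set $B$, then $(R_i,X_i)_{i\in A}$ is independent of $(R_j,X_j)_{j\in B}$.
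\end{assumption}

\begin{assumption}\label{as3}
For fixed $p>2$ and $K<\infty$, $\E\|m_i(\theta^*_M)\|^p\le K$ for all $i$ and $M$. Further, $\lambda_M:=\lambda_{\min}(\Sigma_M)>0$.
\end{assumption}

The Bernoulli sampling of clusters and units in Xu and Yap (2024) is covered, with $\rho_M$ equal to the product of their three sampling probabilities. Here $\rho_M$ may also tend to zero. Our $V_M$ is their two-way variance matrix, and our $\lambda_M$ is $\rho_M$ times theirs. Assumption \ref{as2} reads their independence condition as joint independence of groups of units. Yap (2023) needs it only for groups of limited size.

\subsection{Asymptotic Distribution}

\subsubsection{Two-way Clustering}

Throughout, $Z$ is a standard normal vector of the relevant dimension, $\Phi$ is the standard normal distribution function, and convex sets are Borel. Let
\begin{equation}
\ell_M:=\bigg(\frac{\rho_M\sum_cM_c^p}{\lambda_M^{p/2}}\bigg)^{1/(p-2)},\qquad \alpha:=\min\{1,p-2\}.
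\end{equation}
Appendix A lists the regularity conditions. Assumption \ref{asA1} contains the usual identification and continuity requirements. Assumption \ref{asA2} adds that the objective and its Hessian are Lipschitz, with $p$ moments for the Hessian and the Lipschitz coefficient.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as1}--\ref{as3} hold.

(1) Under Assumption \ref{asA2}, for every $M$,
\begin{equation}
\sup_{\cC\ \mathrm{convex}}\Big|\PP\big(V_M^{-1/2}\sqrt N(\hat\theta_N-\theta^*_M)\in\cC\big)-\PP(Z\in\cC)\Big|\le C\ell_M^{\alpha}.
\end{equation}
The constant $C$ depends only on $p$, $k$, and the fixed quantities in the assumptions. In particular, the estimator is asymptotically normal if $\ell_M\to0$.

(2) Under the weaker Assumption \ref{asA1}, $V_M^{-1/2}\sqrt N(\hat\theta_N-\theta^*_M)\overset d\to\mathcal N(0,I_k)$ if $\ell_M\to0$ and $\|\Sigma_M\|/\lambda_M$ is bounded.
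\end{theorem}

Part (1) places no restriction on the condition number of $\Sigma_M$, so different coefficients may converge at different rates.

\begin{remark}
Part (2) contains the two-way theorem of Xu and Yap (2024), with nonsingularity of $L_M$ understood uniformly in $M$, as in their proof. Their conditions allow $p=4$, and then
\[
\ell_M^2\le\frac{\max_cM_c^2}{\lambda_M}\cdot\frac{\sum_cM_c^2}{\lambda_M}\to0,\qquad
\frac{\|\Sigma_M\|}{\lambda_M}\le\frac{C\sum_cM_c^2}{\lambda_M}=O(1).
\]
\end{remark}

\begin{remark}
Theorem \ref{thm:main} holds for any fixed number of clustering dimensions. The proof changes only in that this number replaces $2$ in the identity $\sum_cM_c=2M$ and in the weights \eqref{eq:weights} below.
\end{remark}

\subsubsection{One-way Clustering as the Worst Case}

We next show that the order in Theorem \ref{thm:main}(1) is attained. Take any two partitions, labeled so that $\sum_gM_g^p\ge\sum_hM_h^p$, and let $\bar\lambda_M:=\sum_gM_g^p/\max_gM_g^{p-2}$. If all clusters have comparable sizes, then $\bar\lambda_M\asymp\sum_cM_c^2$, which is the largest possible order of the variance.

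\begin{theorem}\label{thm:lower}
For every $p>2$, every pair of partitions, and every $\lambda\in(0,\bar\lambda_M]$, there is a population with $k=1$, $\rho_M=1$, $\lambda_M=\lambda$, and assignment clustered on the $G$ dimension alone, such that
\[
\sup_x\Big|\PP\big(V_M^{-1/2}\sqrt N(\hat\theta_N-\theta^*_M)\le x\big)-\Phi(x)\Big|\ge c_p\min\{1,\ell_M^\alpha\}.
\]
It satisfies Assumptions \ref{as1}--\ref{as3} and \ref{asA2}. The constants in these assumptions and $c_p>0$ depend only on $p$.
\end{theorem}

\begin{remark}
Fix a sequence of partitions and variances $\lambda_M\le\bar\lambda_M$, with $\rho_M=1$. Then $\ell_M\to0$ is necessary and sufficient for asymptotic normality to hold in all populations satisfying the assumptions. In this worst-case sense, the second dimension of dependence costs only a constant factor.
\end{remark}

\subsubsection{Sums with a Dependency Graph}

Theorem \ref{thm:main} is built on a result that does not refer to clusters. Let $I$ be the finite vertex set of a graph, and let $\cN_i$ consist of $i$ and its neighbors. The graph is a \emph{dependency graph} for $(\xi_i)_{i\in I}$ if $(\xi_i)_{i\in A}$ and $(\xi_j)_{j\in B}$ are independent whenever $B$ is disjoint from $\bigcup_{i\in A}\cN_i$. Call positive weights $(w_i)$ \emph{admissible} if $\sum_{j\in\cN_i}w_j\le1$ for all $i$. With maximum degree $D$, one may take $w_i=1/(D+1)$. With two-way clustering, we take
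\begin{equation}\label{eq:weights}
w_i=\frac1{2\max\{M_{g(i)},M_{h(i)}\}},
\end{equation}
which gives each cluster a total weight of at most $1/2$.

\begin{theorem}\label{thm:sum}
Let $(\xi_i)_{i\in I}$ be centered random vectors in $\mathbb R^d$ with a dependency graph and admissible weights, and suppose $S=\sum_i\xi_i$ has variance $I_d$. Put $\mu_i:=\|\xi_i\|/w_i$. Fix any $\alpha\in(0,1]$ and any integer $J\ge4$, and let $\psi(v):=\min\{v^{2+\alpha},v^J\}$. If $\ell>0$ satisfies
\begin{equation}\label{eq:cond}
\sum_iw_i\,\E\,\psi(\mu_i/\ell)\le\ell^{-2},
\end{equation}
then for every nonempty convex set $\cC$,
\[
|\PP(S\in\cC)-\PP(Z\in\cC)|\le\frac{C(d,\alpha,J)\,\ell^\alpha}{1+\dist(0,\cC)}.
\]
\end{theorem}

If $\alpha=\min\{1,p-2\}$ and $J\ge p$, then $\psi(v)\le v^p$. Hence \eqref{eq:cond} holds with $\ell^{p-2}=\sum_iw_i^{1-p}\E\|\xi_i\|^p$. The more flexible form \eqref{eq:cond} lets us treat scores and products of scores jointly in the next section. The factor $1+\dist(0,\cC)$ lets us pass from sums to M-estimators without losing a logarithm.

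\section{Variance Estimation}

Let $\tilde m_c(\theta):=\sum_{i\in c}R_im_i(\theta)$ and $\hat L_N:=N^{-1}\sum_iR_i\nabla m_i(\hat\theta_N)$. The CGM2 estimator and its estimand are
\begin{align}
\hat V_{CGM2}&=\hat L_N^{-1}\Big(\frac1N\sum_c\tilde m_c(\hat\theta_N)\tilde m_c(\hat\theta_N)'\Big)\hat L_N^{-1},\\
V_{2M}&=L_M^{-1}\Big(\frac1{\rho_MM}\sum_c\E[\tilde m_c(\theta_M^*)\tilde m_c(\theta_M^*)']\Big)L_M^{-1}.
\end{align}
The matrix $\Sigma_M$ equals the sum of the variances of all cluster totals, less the sum of the variances of the intersection totals. It follows that $V_{2M}\ge V_M$, as Xu and Yap (2024) observe. For a nonrandom vector $a\ne0$, which may depend on $M$, define
\[
t_N:=\frac{\sqrt N\,a'(\hat\theta_N-\theta^*_M)}{(a'\hat V_{CGM2}\,a)^{1/2}},\qquad
r_M:=\Big(\frac{a'V_Ma}{a'V_{2M}a}\Big)^{1/2}\in(0,1],
\]
with $t_N=0$ when the ratio is undefined.

\begin{theorem}\label{thm:t}
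Suppose Assumptions \ref{as1}--\ref{as3} and \ref{asA2} hold, and let $d_M:=\sup_x|\PP(t_N\le x)-\Phi(x/r_M)|$. (1) If $\ell_M\to0$, then $d_M\to0$. (2) If $p\ge6$, then $d_M\le C\ell_M$ for all $M$ and $a$.
\end{theorem}

Since $r_M\le1$, the interval with critical value $z>0$ has coverage at least $2\Phi(z)-1-2d_M$. Neither one-way variance needs a lower bound of its own. The theorem therefore allows one dimension to dominate the other, and it allows clustering on a dimension that carries no dependence.

\section{Clustering in Practice}

\subsection{Crossed Assignment}

Consider an $n\times n$ layout with $n$ even, one unit per cell, and $\rho_M=1$. Following the simulation design of Xu and Yap (2024), let $X_i=A_{g(i)}B_{h(i)}$, where the $A_g$ and $B_h$ are independent Bernoulli$(1/2)$ variables. Suppose we estimate the mean outcome and $y_i(x)=xu_{g(i)h(i)}$. Then
\[
16\lambda_M=\sum_g\Big(\sum_hu_{gh}\Big)^2+\sum_h\Big(\sum_gu_{gh}\Big)^2+\sum_{g,h}u_{gh}^2.
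\]
Summability fails as soon as the effects nearly cancel within rows and within columns. For instance, $u_{gh}=\epsilon+(-1)^{g+h}$ with $\epsilon\in[0,1]$ gives $\lambda_M\asymp\epsilon^2n^3+n^2$.

\begin{table}[htbp]
\centering
\caption{Normal Approximation on the $n\times n$ Layout}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Statistic & Requirement & Error bound\\
\midrule
Xu and Yap (2024) & M-estimator & $\lambda_M\asymp n^3$ & none\\
Cai et al.\ (2026); Janisch (2026) & scalar sum & $\lambda_M\gg n^{8/3}$ & $n^4/\lambda_M^{3/2}$\\
Theorem \ref{thm:main}, $p\ge3$ & M-estimator & $\lambda_M\gg n^{2+2/p}$ & $\dfrac n{\sqrt{\lambda_M}}\Big(\dfrac{n^3}{\lambda_M}\Big)^{1/(p-2)}$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} compares the available results. In this example, summability needs $\epsilon$ bounded away from zero, and third-moment bounds need $\epsilon\gg n^{-1/6}$. Because the outcomes are bounded, Theorems \ref{thm:main} and \ref{thm:t} apply with any $p$, and they cover $\epsilon\ge n^{-1/2+\eta}$ for every $\eta>0$. The exponent $-1/2$ is the true boundary. If $\sqrt n\,\epsilon\to\epsilon_0<\infty$, then $4\sum_i(Y_i-\E Y_i)/n$ converges in distribution to $\epsilon_0(Z_1+Z_2)+Z_3Z_4$ with independent standard normal $Z_j$, and this limit is not normal.

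\subsection{Sampling a Small Share of Clusters}

Suppose there are $G$ clusters of size $m$, each sampled independently with probability $\rho_M\to0$, and the $H$ clusters are singletons. If $\lambda_M\asymp\rho_MGm^2$, then $\ell_M\asymp(\rho_MG)^{-1/2}$. The error is thus controlled by the expected number of sampled clusters, however small their share of the population.

\section{Conclusion}

The ratio $\ell_M$ determines the worst-case accuracy of the normal approximation for smooth M-estimators, and it does so in the same way for one clustering dimension and for two. Summability and fourth moments can both be dropped, and inference with CGM2 remains valid.

Our results have limits. The constants are not explicit. Optimality is shown for $\rho_M=1$ and is a worst-case statement, so particular populations can be asymptotically normal even when $\ell_M$ does not vanish. The rate for the $t$-statistic is proved only for $p\ge6$. We leave fewer moments and nonsmooth objectives for future work.

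\appendix
\numberwithin{equation}{section}
\numberwithin{assumption}{section}

\section{Notation and Regularity Conditions}

We use the Euclidean norm for vectors, matrices, and tensors. From here on, we drop the subscript $M$ from $\theta^*,\rho,\lambda,\ell,\Sigma,L$, and $V$.

\begin{assumption}\label{asA1}
There are $r_0>0$, a nondecreasing function $\phi$ with $\phi(0+)=0$, and nonnegative functions $b_i$ of $X_i$ with $\E b_i\le K$, such that for all $i$ and $M$:\\
(i) $\Theta$ is a fixed compact set that contains the ball of radius $r_0$ around $\theta^*$;\\
(ii) for each $\eta>0$, $Q_M(\theta)-Q_M(\theta^*)\ge\gamma(\eta)$ if $\|\theta-\theta^*\|\ge\eta$, where $\gamma(\eta)>0$ does not depend on $M$;\\
(iii) $\E[q_i(\theta)^2]\le K$ and $|q_i(\theta)-q_i(\theta')|\le b_i\phi(\|\theta-\theta'\|)$ on $\Theta$;\\
(iv) on the ball in (i), $q_i$ is twice continuously differentiable and $\|\nabla m_i(\theta)-\nabla m_i(\theta^*)\|\le b_i\phi(\|\theta-\theta^*\|)$;\\
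(v) $\E\|\nabla m_i(\theta^*)\|^2\le K$ and $\|L^{-1}\|\le K$.
\end{assumption}

For limit statements, it is enough that for each $\eta$, condition (ii) holds for all large $M$.

\begin{assumption}\label{asA2}
Assumption \ref{asA1} holds with $\phi(u)=u$. In addition, $\E b_i^p\le K$ and $\E\|\nabla m_i(\theta^*)\|^p\le K$.
\end{assumption}

Define $\Gamma^2:=\rho\sum_cM_c^2$ and $\nu:=\Gamma/(\rho M)$. We record three facts. First, if $\zeta_i$ is a function of $(R_i,X_i)$ with $\E\|\zeta_i\|^2\le C\rho$, then
\begin{equation}\label{eq:var}
\E\Big\|\sum_i(\zeta_i-\E\zeta_i)\Big\|^2\le C\rho\sum_i|\cN_i|\le C\Gamma^2.
\end{equation}
In particular, $\lambda\le\|\Sigma\|\le C\Gamma^2$.

Second, Jensen's inequality with probabilities $M_c/(2M)$ gives
\[
\sum_cM_c^p\ge\Big(\sum_cM_c^2\Big)\Big(\frac{\sum_cM_c^2}{2M}\Big)^{p-2}.
\]
Multiplying by $\rho$, we get $\ell^{p-2}\lambda^{p/2}\ge\Gamma^2(\nu\Gamma/2)^{p-2}$. Since $\lambda\le C\Gamma^2$,
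\begin{equation}\label{eq:size}
\nu\Gamma\le C\ell\sqrt\lambda\qquad\text{and}\qquad\nu\le C\ell.
\end{equation}

Third, the weights \eqref{eq:weights} satisfy $\sum_iw_i^{1-p}\le2^{p-1}\sum_cM_c^p$. Hence
\begin{equation}\label{eq:lyap}
\max_i\E\|\xi_i\|^p\le C\rho\lambda^{-p/2}\quad\text{implies}\quad\sum_iw_i\E\big(\|\xi_i\|/w_i\big)^p\le C\ell^{p-2}.
\end{equation}

\section{Supplementary Material}

The two examples below prove Theorem \ref{thm:lower}. In both, $\Theta=[-1,1]$, $q_i(\theta)=\theta^2/2-\theta Y_i$, $\E Y_i=0$, and $\E|Y_i|^p$ is bounded by a constant depending on $p$. The assumptions then hold with $\theta^*=0$, $L=1$, and $b_i=1+|Y_i|$. The standardized estimator is $T:=\sum_iY_i/\sqrt\lambda$, clipped at $\pm M/\sqrt\lambda$. Note that $\lambda\le\bar\lambda_M\le\sum_gM_g^2\le M^2$. Let $\ell_0^{p-2}:=\sum_gM_g^p/\lambda^{p/2}$, so that $\ell_0\le\ell\le2^{1/(p-2)}\ell_0$. The assignments $A_g$ are independent, equal to $1$ or $-1$ with probability $\pi_g/2$ each, and zero otherwise.

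\medskip\noindent\textbf{Example B.1:}
Let $j_0:=\ell_0\sqrt\lambda$. The condition $\lambda\le\bar\lambda_M$ is equivalent to $j_0\ge\max_gM_g$. Take $\pi_g=(M_g/j_0)^p$ and $Y_i=j_0A_{g(i)}/M_{g(i)}$. Then $\E|Y_i|^p=1$ and $\mathbb V[\sum_iY_i]=j_0^2\sum_g\pi_g=\lambda$. Since $T$ is an integer multiple of $\ell_0$ and $M/\sqrt\lambda\ge1$, the standardized estimator takes no value in $(0,\min\{\ell_0,1\})$. Its Kolmogorov distance from the normal is therefore at least $\{\Phi(\min\{\ell_0,1\})-1/2\}/2$. This proves the theorem for $p\ge3$, and for $p<3$ when $\ell_0$ exceeds any given positive constant.

\medskip\noindent\textbf{Example B.2:}
Let $p<3$ and $\eta:=\ell_0^{p-2}\le1/2$. Take $\pi_g=M_g^p/\lambda^{p/2}$, so that $\sum_g\pi_g=\eta$. With further independent standard normal assignments $e_g$, let
\[
Y_i=\frac{\sqrt\lambda\,A_{g(i)}}{M_{g(i)}}+\Big(\frac{(1-\eta)\lambda}{\sum_gM_g^2}\Big)^{1/2}e_{g(i)}.
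\]
The first term has $p$th absolute moment one, and the coefficient on $e_{g(i)}$ is at most one. The variable $T$ has unit variance, and its characteristic function is
\begin{align*}
\varphi_T(u)&=e^{-(1-\eta)u^2/2}\prod_g\{1-\pi_g(1-\cos u)\}\ge e^{-u^2/2}(1+\eta u^2/2)\{1-\eta(1-\cos u)\}\\
&\ge e^{-u^2/2}\{1+\eta(u^2/2-1+\cos u)-\eta^2u^2\}.
\end{align*}
We have $\E e^{-T^2/2}=\E\varphi_T(Z)$, and $u^2/2-1+\cos u>0$ for $u\ne0$. Hence $\E e^{-T^2/2}-\E e^{-Z^2/2}\ge c\eta-\eta^2$ for an absolute $c>0$. The function $e^{-x^2/2}$ has total variation $2$, so the Kolmogorov distance of $T$ from the normal is at least $(c\eta-\eta^2)/2$. By \eqref{eq:size}, clipping has probability at most $\lambda/M^2\le\nu^2\le C\ell^2\le C\eta^2$. This proves the theorem for small $\eta$, which is the remaining case.

\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line, except where $c$ indexes a cluster.

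\subsection{Proofs for Section 2}

We prove Theorem \ref{thm:sum} first. Until its proof is complete, we maintain its hypotheses, and constants depend only on $d$, $\alpha$, and $J$. Let $\chi(v):=\min\{v,v^J\}\le\psi(v)$. Since $\psi(v/A)\le A^{-2-\alpha}\psi(v)$ for $A\ge1$,
\begin{equation}\label{eq:scale}
\sum_iw_i\E\psi(\mu_i/t)\le\ell^\alpha t^{-2-\alpha}\quad(t\ge\ell),\qquad
\sum_iw_i\E[\mu_i^{2+\alpha}\one\{\mu_i>\ell\}]\le\ell^\alpha.
\end{equation}
For the same reason, multiplying the $\mu_i$ or the right side of \eqref{eq:cond} by a constant only requires multiplying $\ell$ by a constant.

For $\bi=(i_1,\dots,i_r)$, write $w_\bi:=\prod_aw_{i_a}$ and $\cN_\bi:=\bigcup_a\cN_{i_a}$. Say that $\bi$ \emph{fits} a tree on $\{1,\dots,r\}$ if $i_a\in\cN_{i_b}$ for every edge $\{a,b\}$. For any tree, any position $a$, and any numbers $f_i\ge0$, successively summing out leaves other than $a$ gives
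\begin{equation}\label{eq:tree}
\sum_{\bi\text{ fits the tree}}w_\bi f_{i_a}\le\sum_iw_if_i.
\end{equation}
Call $\bi$ \emph{linked} if $i_a\in\cN_{i_1}\cup\dots\cup\cN_{i_{a-1}}$ for all $a\ge2$. Every linked sequence fits at least one tree.

The first lemma is due to F\'eray, M\'eliot, and Nikeghbali (2016, Chapter 9). We recall the argument.

\begin{lemma}\label{lem:fmn}
Let $\mathcal H$ be a graph on $\{1,\dots,r\}$ with $\mathrm{ST}(\mathcal H)$ spanning trees. There are numbers $c_\pi$, indexed by the partitions $\pi$ of $\{1,\dots,r\}$, with $\sum_\pi|c_\pi|\le2^{r-1}\mathrm{ST}(\mathcal H)$ and the following property. The joint cumulant of any $\zeta_1,\dots,\zeta_r$ with finite $r$th moments and dependency graph $\mathcal H$ equals $\sum_\pi c_\pi\prod_{B\in\pi}\E\prod_{a\in B}\zeta_a$.
\end{lemma}

\noindent\textbf{Proof:}
The cumulant is the coefficient of $z_1\cdots z_r$ in $\log\E\prod_a(1+z_a\zeta_a)$, and moments factor over connected components. The Mayer expansion gives the stated form, with $c_\pi=0$ unless every block is connected. For such $\pi$, $c_\pi$ is the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of the graph $\mathcal H/\pi$ obtained by contracting the blocks. The inequality of Penrose (1967) bounds this sum in absolute value by $\mathrm{ST}(\mathcal H/\pi)$. A pair consisting of $\pi$ and a spanning tree of $\mathcal H/\pi$ lifts injectively to a spanning tree of $\mathcal H$ with a marked subset of its $r-1$ edges. \qed

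\medskip
For a unit vector $v$, let $\kappa_r(t)$ be the $r$th cumulant of $\sum_iv'\xi_i\one\{\mu_i\le t\}$. The next lemma quantifies the theorem of Marcinkiewicz (1939), which Janson (1988) brought to dependency graphs. Michelen and Sahasrabudhe (2019) exploit the same inequality for generating functions to obtain rates in other problems.

\begin{lemma}\label{lem:cum}
For $3\le r\le J$ and $t\ge\ell$,
\begin{equation}\label{eq:cum1}
|\kappa_r(t)|\le C\ell^{r-2}+C\sum_iw_i\E[\mu_i^r\one\{\ell<\mu_i\le t\}],
\end{equation}
where $t=\infty$ is allowed if the $r$th moments are finite. For $2\le r\le J$ and $\ell\le t<\infty$,
\begin{equation}\label{eq:cum2}
|\kappa_r(t)-\one\{r=2\}|\le C\ell^\alpha t^{r-2-\alpha}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
Expand $\kappa_r(t)$ into joint cumulants over sequences $\bi$ and apply Lemma \ref{lem:fmn}, joining $a$ and $b$ when $i_a\in\cN_{i_b}$. Write each product of block expectations as a single expectation, using an independent copy of the variables for each block. The arithmetic-geometric mean inequality, \eqref{eq:tree}, and Cayley's count of $r^{r-2}$ trees give, for $r\ge J$,
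\begin{equation}\label{eq:high}
|\kappa_r(\ell)|\le2^{r-1}r^{r-2}\sum_iw_i\E[\mu_i^r\one\{\mu_i\le\ell\}]\le2^{r-1}r^{r-2}\ell^{r-2}.
\end{equation}
Raising the truncation level from $t'$ to $t$ changes a product only when its largest $\mu$ lies in $(t',t]$. The same calculation therefore gives, for $r\le J$,
\begin{equation}\label{eq:diff}
|\kappa_r(t)-\kappa_r(t')|\le C\sum_iw_i\E[\mu_i^r\one\{t'<\mu_i\le t\}].
\end{equation}
Since $\kappa_2(\infty)=1$, \eqref{eq:diff} and \eqref{eq:scale} prove \eqref{eq:cum2} for $r=2$.

Let $\beta_r:=\kappa_r(\ell)\ell^{2-r}/r!$ and $\Psi(z):=\sum_{r\ge1}\beta_rz^r$. We have $|\beta_2|\le C$, and $|\beta_r|\le(2e)^r$ for $r\ge J$ by \eqref{eq:high}. If $\bar S$ is the scalar sum truncated at $\ell$, the identity theorem gives $\E e^{z\bar S/\ell}=\exp\{\Psi(z)/\ell^2\}$ for complex $|z|<1/(2e)$. Taking moduli yields $\operatorname{Re}\Psi(z)\le\Psi(\operatorname{Re}z)$. The linear term cancels in this inequality. Hence $P(z):=\sum_{r=3}^{J-1}\beta_rz^r$ satisfies
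\[
\mathcal R(P):=\max_{|z|\le1/(4e)}\{\operatorname{Re}P(z)-P(\operatorname{Re}z)\}\le C.
\]
The functional $\mathcal R$ is continuous and positively homogeneous on the real span of $z^3,\dots,z^{J-1}$. It is also strictly positive at every $P\ne0$ in this span. To see this, let $\beta_m$ be the first nonzero coefficient. At a point of small modulus $x$ and argument $\vartheta$, the expression in braces is
\[
\beta_mx^m(\cos m\vartheta-\cos^m\vartheta)+O(x^{m+1}).
\]
As $m\ge3$, the leading term is positive at $\vartheta=2\pi/m$ if $\beta_m>0$, and at $\vartheta=\pi/m$ if $\beta_m<0$.

By compactness of the unit sphere, $\max_{3\le r<J}|\beta_r|\le C\mathcal R(P)\le C$. Thus $|\kappa_r(\ell)|\le C\ell^{r-2}$ for $3\le r\le J$. Now \eqref{eq:diff} gives \eqref{eq:cum1}, and \eqref{eq:scale} gives the rest of \eqref{eq:cum2}. \qed

\medskip
For $u\in[0,1]^I$, let $S(u):=\sum_ju_j\xi_j$. For $U\subset I$, let $S_U:=\sum_{j\in U}\xi_j$. The next expansion is in the tradition of Barbour (1986), Fang (2019), and Liu and Austern (2023). Ours stops whenever it meets a large summand.

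\begin{lemma}\label{lem:exp}
Let $t>0$, and let $F$ be smooth with $\|\nabla^rF(x)\|\le t^{-r}f(x)$ for $1\le r\le J$, where $f$ is bounded. Then
\[
\E[S'\nabla F(S)]=\sum_{r=1}^{J-1}\langle a_r,\E\nabla^rF(S)\rangle+\mathrm{Rem}.
\]
Here $a_r$ is the symmetric tensor with $\langle a_r,v^{\otimes r}\rangle=\kappa_r(t)/(r-1)!$ for unit vectors $v$, and
\begin{equation}\label{eq:rem}
|\mathrm{Rem}|\le C\sum_{r=1}^J\ \sum_{\bi\in I^r\text{ linked}}w_\bi\sum_{a=1}^r\sup_{u,\mu^*}\E[\chi(\mu^*/t)f(S(u))].
\end{equation}
In the supremum, $u\in[0,1]^I$ equals one outside $\cN_\bi$, and $\mu^*$ is either $\mu_{i_a}$ or a copy of it independent of all the $\xi_j$.
\end{lemma}

\noindent\textbf{Proof:}
Let $\bar\xi_i:=\xi_i\one\{\mu_i\le t\}$. A \emph{term of order $r$}, attached to a linked sequence $\bi$, is an expression
\[
\E\big\langle B\otimes\bar\xi_{i_{m+1}}\otimes\dots\otimes\bar\xi_{i_{r-1}}\otimes\xi_{i_r},\nabla^rF(S(u))\big\rangle.
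\]
Here $0\le m<r$ and $u$ equals one outside $\cN_\bi$. The tensor $B$ is obtained by cutting $\bar\xi_{i_1}\otimes\dots\otimes\bar\xi_{i_m}$ into consecutive blocks and taking the expectation of each block. The quantity $\E[S'\nabla F(S)]$ is a sum of terms of order one.

Given a term, split $\xi_{i_r}$ into $\bar\xi_{i_r}$ and $\xi_{i_r}-\bar\xi_{i_r}$, and put the second part in the remainder. If $r=J$, put the first part there as well. Otherwise, let $\Xi:=\bar\xi_{i_{m+1}}\otimes\dots\otimes\bar\xi_{i_r}$, and let $u^0$ be $u$ with the coordinates in $\cN_{i_{m+1}}\cup\dots\cup\cN_{i_r}$ set to zero. Then $\Xi$ is independent of $S(u^0)$. Two applications of the fundamental theorem of calculus give
\begin{align*}
\E\langle B\otimes\Xi,&\nabla^rF(S(u))\rangle=\langle B\otimes\E\Xi,\E\nabla^rF(S)\rangle\\
&+\sum_j(u_j-u_j^0)\int_0^1\E\big\langle B\otimes\Xi\otimes\xi_j,\nabla^{r+1}F\big(S(u^0+x(u-u^0))\big)\big\rangle\,dx\\
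&-\sum_j(1-u_j^0)\int_0^1\E\big\langle B\otimes\E\Xi\otimes\xi_j,\nabla^{r+1}F\big(S(u^0+x(1-u^0))\big)\big\rangle\,dx.
\end{align*}
Only $j\in\cN_\bi$ contribute, so the integrands are terms of order $r+1$. We repeat the step on them. Each linked sequence of length $r$ then carries at most $2^{r-1}$ averages of terms, with nonrandom coefficients in $[-1,1]$.

A remainder containing $\xi_{i_r}-\bar\xi_{i_r}$ is at most $w_\bi\E[\chi(\mu_{i_r}/t)f(S(u))]$ in absolute value. For a remainder of order $J$ with all factors truncated, represent $B$ with independent copies and use $\prod_{a\le J}x_a\le\sum_a\chi(x_a)$ for $x_a\in[0,1]$. This proves \eqref{eq:rem}.

The tensors that multiply $\E\nabla^rF(S)$ do not depend on $F$, and we may symmetrize them. They are unchanged if every $\xi_i$ is replaced by $\bar\xi_i$, and the expansion did not use centering. Apply it to the bounded variables $\bar\xi_i$, with sum $\bar S$, and to $F(x)=e^{zv'x}$. This gives
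\[
\frac{\E[zv'\bar Se^{zv'\bar S}]}{\E e^{zv'\bar S}}=\sum_{r<J}\langle a_r,v^{\otimes r}\rangle z^r+O(z^J)\qquad(z\to0).
\]
The left side equals $\sum_r\kappa_r(t)z^r/(r-1)!$, which identifies $a_r$. \qed

\medskip
The next lemma is a pointwise inequality. It trades $S(u)$ for partial sums that are independent of the largest summand encountered.

\begin{lemma}\label{lem:chain}
Let $D:\mathbb R^d\to[0,\infty)$ be $1$-Lipschitz. Let $\bi$ have length at most $J$, let $u\in[0,1]^I$ equal one outside $\cN_\bi$, and let $z>0$. Then
\begin{align*}
\one\{D(S(u))\le4Jz\}\le{}&\one\{D(S_{U_0})\le8Jz\}\\
&+\sum_{m\ge1}(2J)^{-m}\sum_{\mathbf j}w_{\mathbf j}\frac{\mu_{j_m}}z\one\{\mu_{j_m}>z\}\,\one\{D(S_{U_m})\le8J\mu_{j_m}\}.
\end{align*}
The inner sum is over paths with $j_1\in\cN_\bi$ and $j_{a+1}\in\cN_{j_a}$, and $U_m:=I\setminus(\cN_\bi\cup\cN_{j_1}\cup\dots\cup\cN_{j_m})$.
\end{lemma}

\noindent\textbf{Proof:}
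Suppose $\cN\subset I$ has total weight at most $J$, and $\|x-x'\|\le\Lambda:=\sum_{j\in\cN}w_j\mu_j$. We claim that
\begin{equation}\label{eq:step}
\one\{D(x)\le4Jz\}\le\one\{D(x')\le8Jz\}+\sum_{j\in\cN}\frac{w_j\mu_j}{2Jz}\one\{\mu_j>z\}\,\one\{D(x')\le4J\mu_j\}.
\end{equation}
Assume $D(x)\le4Jz$. If $\Lambda\le4Jz$, the first term on the right equals one. Otherwise, the indices with $\mu_j\ge\Lambda/(2J)$ contribute at least $\Lambda/2>2Jz$ to $\Lambda$. Each of them satisfies $\mu_j>z$ and $D(x')\le2\Lambda\le4J\mu_j$. This proves \eqref{eq:step}.

Apply \eqref{eq:step} with $(x,x',\cN)=(S(u),S_{U_0},\cN_\bi)$. Apply it again to each last indicator, with $(x,x',\cN)=(S_{U_{m-1}},S_{U_m},\cN_{j_m})$ and $\mu_{j_m}$ in place of $z$, and continue. The ratios $\mu_{j_m}/\mu_{j_{m-1}}$ telescope. The $\mu_{j_m}$ increase strictly along every contributing path, so the procedure ends after at most $|I|$ rounds. \qed

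\bigskip\noindent\textbf{Proof of Theorem \ref{thm:sum}:}
We use smoothing and induction, following Bolthausen (1984) and G\"otze (1991). Let $\omega(\cC):=1+\dist(0,\cC)$. For a standardized random vector $T$, let
\[
\delta(T):=\sup_{\cC\ \mathrm{convex}}\omega(\cC)\,|\PP(T\in\cC)-\PP(Z\in\cC)|.
\]
Markov's inequality gives $\delta(T)\le1+\sqrt d$. Write $\delta:=\delta(S)$. We prove $\delta\le C_*\ell^\alpha$ by strong induction on $|I|$. Constants $A\ge1$ and $C_*\ge2A(1+\sqrt d)$ will be chosen at the end, and $C$ depends on neither. If $\varepsilon:=A\ell>1/2$, the claim is immediate. We therefore assume $\varepsilon\le1/2$, and put $\delta':=\delta+C_*\ell^\alpha$. Below, $\cC$ is convex and differs from $\emptyset$ and $\mathbb R^d$, and $\omega=\omega(\cC)$.

\medskip\noindent\emph{Step 1: Shells.}
The sets $\cC^r:=\{x:\dist(x,\cC)\le r\}$ and $\cC^{-r}:=\{x:\dist(x,\mathbb R^d\setminus\cC)>r\}$ are convex. Their difference is the shell $\partial_r\cC:=\{x:\dist(x,\partial\cC)\le r\}$. Every $x\in\cC^r$ satisfies $1+\|x\|\ge\omega/(1+r)$. We use the standard bound $\PP(Z\in\partial_r\cC)\le C(d)\,r$, valid for all convex sets (Ball (1993); Bentkus (2003)).

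Let $T$ be centered with variance between $I_d/4$ and $9I_d/4$, and let $T^\circ$ be its standardized version. The normal density with the variance of $T$, multiplied by $1+\|x\|$, is at most $C$ times the density of $2Z$. Its mass on $\partial_r\cC$ is thus at most $C(1+r)\min\{1,r\}/\omega\le Cr/\omega$. Comparing $T$ with this normal on $\cC^r$ and $\cC^{-r}$, and using $\delta(T^\circ)\le1+\sqrt d$, we obtain
\begin{equation}\label{eq:shell}
\PP(T\in\partial_r\cC)\le C\{r+\delta(T^\circ)\}/\omega.
\end{equation}

\noindent\emph{Step 2: Smoothing.}
For $t\in(0,1]$, let $s:=\sqrt{1-t^2}$ and $F_t(x):=\PP(sx+tZ\in\cC)$. Let
\[
\Delta:=\sup_\cC\omega(\cC)\,|\E F_\varepsilon(S)-\PP(Z\in\cC)|.
\]
Put $\varepsilon':=\varepsilon/\sqrt{1-\varepsilon^2}\le2\varepsilon$, and let $Z'$ be an independent standard normal vector. By rescaling, the laws of $S+\varepsilon'Z'$ and $Z+\varepsilon'Z'$ differ by at most $2\Delta/\omega(\mathcal D)$ on any convex set $\mathcal D$.

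Fix $B_0\ge1$, and suppose that $S\in\cC$ but $S+\varepsilon'Z'\notin\cC^{B_0\varepsilon'}$, or that $S\notin\cC$ but $S+\varepsilon'Z'\in\cC^{-B_0\varepsilon'}$. Then $\|Z'\|>B_0$ and $S\in\partial_{\varepsilon'\|Z'\|}\cC$. By \eqref{eq:shell}, this has probability at most $C\{\varepsilon+\delta\,\PP(\|Z'\|>B_0)\}/\omega$. Also by \eqref{eq:shell}, $\PP(Z+\varepsilon'Z'\in\cC^{\pm B_0\varepsilon'})$ is within $CB_0\varepsilon/\omega$ of $\PP(Z\in\cC)$. Hence
\[
\delta\le CB_0(\Delta+\varepsilon)+C\delta\,\PP(\|Z'\|>B_0).
\]
Taking $B_0$ large gives
\begin{equation}\label{eq:smooth}
\delta\le C(\Delta+\varepsilon).
\end{equation}

\noindent\emph{Step 3: Interpolation.}
We have $F_1\equiv\PP(Z\in\cC)$ and $\partial_tF_t(x)=ts^{-2}\{\tr\nabla^2F_t(x)-x'\nabla F_t(x)\}$. Therefore
\begin{equation}\label{eq:interp}
|\E F_\varepsilon(S)-\PP(Z\in\cC)|\le\int_\varepsilon^1\big|\E[S'\nabla F_t(S)-\tr\nabla^2F_t(S)]\big|\frac t{s^2}\,dt.
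\end{equation}
With $\varphi$ the standard normal density and $\mathrm{He}_r:=(-1)^r\nabla^r\varphi/\varphi$,
\begin{equation}\label{eq:herm}
\nabla^rF_t(x)=(s/t)^r\,\E[\one_\cC(sx+tZ)\mathrm{He}_r(Z)].
\end{equation}
Let $D(x):=\dist(sx,\partial\cC)$, which is $1$-Lipschitz. Since $\E\,\mathrm{He}_r(Z)=0$, we may subtract $\one_\cC(sx)$ from the indicator. The difference vanishes unless $t\|Z\|\ge D(x)$. Thus, for $1\le r\le J$,
\begin{equation}\label{eq:der1}
\|\nabla^rF_t(x)\|\le Cs\,t^{-r}e^{-D(x)/t}.
\end{equation}
Next, $\E F_t(Z'+x)=\PP(Z+sx\in\cC)$, so $\E\nabla^rF_t(Z')=s^r\E[\one_\cC(Z)\mathrm{He}_r(Z)]$ has norm at most $Cs/\omega$. Given $Z$, the indicator in \eqref{eq:herm} is that of the convex set $(\cC-tZ)/s$, and $\omega((\cC-tZ)/s)\ge\omega/(1+\|Z\|)$. Replacing $Z'$ by $S$ therefore gives
\begin{equation}\label{eq:der2}
\|\E\nabla^rF_t(S)\|\le Cs(1+\delta t^{-r})/\omega.
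\end{equation}

\noindent\emph{Step 4: Partial sums.}
Let $U$ be a proper subset of $I$ whose complement has weight at most $J+m$, where $m\ge0$. We claim that
\begin{equation}\label{eq:anti}
\PP(D(S_U)\le r)\le C(1+m)^4(r+\delta')/\omega\qquad\text{for all }r\ge t.
\end{equation}
Splitting each $\mu_j$ at $\ell$ and using H\"older's inequality with \eqref{eq:scale}, we get
\[
(\E\|S-S_U\|^2)^{1/2}\le\sum_{j\notin U}w_j(\E\mu_j^2)^{1/2}\le(J+m)\big(\ell+\ell^{\alpha/(2+\alpha)}\big)\le2(J+m)\ell^{\alpha/3}.
\]
If $D(S_U)\le r$, then $1+\|S_U\|\ge\omega/(1+r)$. By Markov's inequality, the left side of \eqref{eq:anti} is at most $C(1+m)(1+r)/\omega$. This proves \eqref{eq:anti} if $s<1/2$, because then $r\ge t>1/2$. It also proves \eqref{eq:anti} if $4(J+m)\ell^{\alpha/3}>1$, because then $1\le64(J+m)^3\delta'$.

In the remaining case, the variance of $S_U$ lies between $I_d/4$ and $9I_d/4$. Standardizing $S_U$ multiplies each $\mu_j$ by at most $2$, so \eqref{eq:cond} holds for it with $8^{1/\alpha}\ell$ in place of $\ell$. The induction hypothesis gives $\delta(S_U^\circ)\le8C_*\ell^\alpha$. Applying \eqref{eq:shell} to $\cC/s$ with radius $r/s\le2r$ proves \eqref{eq:anti}.

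\medskip\noindent\emph{Step 5: The remainder.}
For $t\in[\varepsilon,1)$, apply Lemma \ref{lem:exp} to $F_t$. By \eqref{eq:der1}, we may take
\[
f(x)=Cse^{-D(x)/t}\le Cs\sum_{l\ge1}e^{1-l}\one\{D(x)\le lt\}.
\]
Let $g_t(x):=\chi(x/t)(\max\{x,t\}+\delta')$. Fix $\bi$, $u$, and $\mu^*$ as in \eqref{eq:rem}, and apply Lemma \ref{lem:chain} with $z=l\max\{\mu^*,t\}$. Since $\chi(\mu^*/t)\le z/t$ and $z\ge t$,
\[
\chi(\mu^*/t)\frac{\mu_{j_m}}z\one\{\mu_{j_m}>z\}\le\chi(\mu_{j_m}/t)\one\{\mu_{j_m}>t\}.
\]
The sum $S_{U_0}$ is independent of $\mu^*$, and $S_{U_m}$ is independent of $\mu_{j_m}$. Conditioning on these variables and using \eqref{eq:anti}, we obtain
\[
\E[\chi(\mu^*/t)\one\{D(S(u))\le lt\}]\le\frac C\omega\Big(l\,\E g_t(\mu_{i_a})+\sum_{m\ge1}\frac{(1+m)^4}{(2J)^m}\sum_{\mathbf j}w_{\mathbf j}\E g_t(\mu_{j_m})\Big).
\]
The sequence $(\bi,\mathbf j)$ fits a tree formed by attaching a path to a tree on at most $J$ vertices. For each $m$ there are at most $C$ such trees. Summing with \eqref{eq:tree}, and then over $m$ and $l$, gives
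\begin{equation}\label{eq:rem2}
|\mathrm{Rem}|\le\frac{Cs}\omega\sum_iw_i\E g_t(\mu_i).
\end{equation}

\noindent\emph{Step 6: Closing the induction.}
Since $\E S=0$, we have $\|a_1\|\le\sum_iw_i\E[\mu_i\one\{\mu_i>t\}]$. By \eqref{eq:der2}, the term $r=1$ of Lemma \ref{lem:exp} obeys the bound in \eqref{eq:rem2}. We combine the term $r=2$ with $-\E\tr\nabla^2F_t(S)$. By polarization, \eqref{eq:cum2} bounds the norms of $a_2-I_d$ and of $a_r$ for $r\ge3$. Inserting these bounds and \eqref{eq:der2} in \eqref{eq:interp} yields
\[
\Delta\le C\int_\varepsilon^1\Big(\ell^\alpha t^{-\alpha}+\delta\ell^\alpha t^{-2-\alpha}+\sum_iw_i\E g_t(\mu_i)\Big)\frac ts\,dt.
\]
The first term contributes at most $C\ell^\alpha$. By \eqref{eq:scale} and $\chi\le\psi$, the second term and the $\delta'$ part of $g_t$ contribute at most $C\delta'(\ell/\varepsilon)^\alpha$.

For the rest of $g_t$, note that $t\chi(x/t)\max\{x,t\}$ equals $x^2$ for $t<x$ and $x^Jt^{2-J}$ for $t\ge x$. As $J\ge4$, its integral against $dt/s$ over $[\ell,1]$ is at most $Cx^J\ell^{3-J}$ if $x\le\ell$, and at most $C\min\{x^2,x^3\}$ if $x>\ell$. In both cases it is at most $C\ell^{2+\alpha}\psi(x/\ell)$. By \eqref{eq:cond}, this part contributes at most $C\ell^\alpha$.

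Together with \eqref{eq:smooth}, we have shown that
\[
\delta\le C_1A\ell^\alpha+C_1A^{-\alpha}(\delta+C_*\ell^\alpha),
\]
where $C_1$ depends only on $d$, $\alpha$, and $J$. Choose $A$ so that $C_1A^{-\alpha}\le1/4$, and then let $C_*=2A\max\{C_1,1+\sqrt d\}$. This gives $\delta\le C_*\ell^\alpha$. \qed

\bigskip
From now on, $\alpha=\min\{1,p-2\}$ and $J=\max\{4,\lceil p\rceil\}$, and constants may depend on the fixed quantities in the assumptions. We may assume $\ell\le1$. We will twice add an independent normal vector to a sum. Such a vector can be split into many i.i.d.\ pieces, placed on isolated vertices of weight one. Their contribution to $\sum_iw_i\E\mu_i^p$, and hence to \eqref{eq:cond}, is then as small as we wish.

\begin{lemma}\label{lem:pert}
Let $W=(S',U')'$, of fixed dimension, be a sum of centered vectors with a dependency graph and admissible weights. Suppose that $\mathbb V[S]=I_k$, that $\E\|U\|^2\le C$, and that \eqref{eq:cond} holds for $W$ with right side $C\ell^{-2}$. If $\PP(\|T-S\|>C\ell\|W\|^2)\le C\ell^\alpha$, then $|\PP(T\in\cC)-\PP(Z\in\cC)|\le C\ell^\alpha$ for all convex $\cC$.
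\end{lemma}

\noindent\textbf{Proof:}
Theorem \ref{thm:sum} applies to $S$. If exactly one of $S$ and $T$ lies in $\cC$, then $\dist(S,\partial\cC)\le\|T-S\|$. It therefore suffices to bound $\PP(\dist(S,\partial\cC)\le C\ell\|W\|^2)$.

Let $\tilde W$ be $W$ with an independent standard normal vector added to $U$. By symmetry, $\PP(\|\tilde W\|\ge\|W\|\mid W)\ge1/2$. We may thus replace $W$ by $\tilde W$ at the cost of a factor $2$. The variance of $\tilde W$ in the direction $(v_1,v_2)$ is at least $(\|v_1\|-C\|v_2\|)_+^2+\|v_2\|^2$, so its eigenvalues lie in $[c,C]$. By Theorem \ref{thm:sum}, the law of $\tilde W$ is within $C\ell^\alpha/\omega(\mathcal D)$ of the matching normal law on every convex set $\mathcal D$.

The part of the event where $\|\tilde W\|_\infty<1$ has probability at most $C\ell^\alpha$ by \eqref{eq:shell}. For $m\ge0$, the part where $2^m\le\|\tilde W\|_\infty<2^{m+1}$ is covered by a fixed number of events
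\[
\{\dist(S,\partial\cC)\le C\ell4^m\}\cap\{\pm\tilde W_j\ge2^m\}.
\]
Each is a difference of two nested convex sets at distance at least $2^m$ from the origin. On these sets the normal density is at most $Ce^{-c4^m}e^{-c\|x\|^2}$. Each event thus has probability at most $C\ell4^me^{-c4^m}+C\ell^\alpha2^{-m}$. Summing over $m$ completes the proof. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Let $\tilde Q(\theta)$, $\tilde L(\theta)$, and $\tilde b$ be the sums of $R_iq_i(\theta)$, $R_i\nabla m_i(\theta)$, and $R_ib_i$, each divided by $\rho M$.

We first establish consistency. Fix $\eta>0$ and $K'<\infty$. On $\{\tilde b\le K'\}$, the function $\tilde Q-Q_M$ has modulus of continuity $(K+K')\phi$. Take a finite net of $\Theta$ at whose mesh this modulus is below $\gamma(\eta)/4$. If also $|\tilde Q-Q_M|<\gamma(\eta)/4$ on the net, then $\|\hat\theta_N-\theta^*\|<\eta$. By \eqref{eq:var} and Chebyshev's inequality,
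\begin{equation}\label{eq:cons}
\PP(\|\hat\theta_N-\theta^*\|\ge\eta)\le\PP(\tilde b>K')+C_{\eta,K'}\nu^2.
\end{equation}

Next, dominated convergence gives $\sum_i\E m_i(\theta^*)=0$. Define
\[
S:=-\Sigma^{-1/2}\sum_iR_im_i(\theta^*),\qquad
U:=\frac1\nu\Big(\frac N{\rho M}-1,\ \operatorname{vec}(\tilde L(\theta^*)-L)'\Big)',\qquad W:=(S',U')'.
\]
Then $W$ is a sum of centered unit-level vectors, $\mathbb V[S]=I_k$, and $\E\|U\|^2\le C$ by \eqref{eq:var}. Suppose $\|\hat\theta_N-\theta^*\|<r_0$. For $\theta$ on the segment from $\theta^*$ to $\hat\theta_N$,
\begin{equation}\label{eq:hess}
\|\tilde L(\theta)-L\|\le\nu\|U\|+\tilde b\,\phi(\|\hat\theta_N-\theta^*\|).
\end{equation}
Let $\bar L$ be the average of $\tilde L$ over this segment. If the right side of \eqref{eq:hess} is at most $1/(2K)$, then $\|\bar L^{-1}\|\le2K$, and the first-order condition gives $\rho M(\hat\theta_N-\theta^*)=\bar L^{-1}\Sigma^{1/2}S$. With $T_0:=\rho M\Sigma^{-1/2}L(\hat\theta_N-\theta^*)$, we have $T_0-S=\Sigma^{-1/2}(L-\bar L)\bar L^{-1}\Sigma^{1/2}S$. Hence
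\begin{equation}\label{eq:lin}
\|\hat\theta_N-\theta^*\|\le C\nu\|S\|,\qquad\|T_0-S\|\le C(\|\Sigma\|/\lambda)^{1/2}\|\bar L-L\|\,\|S\|.
\end{equation}
The statistic in the theorem is $OT$, where $T:=(N/\rho M)^{1/2}T_0$ and the matrix $O:=(\rho M)^{-1/2}V^{-1/2}L^{-1}\Sigma^{1/2}$ is nonrandom and orthogonal. It suffices to study $T$.

For part (2), $\tilde b=O_p(1)$ by Markov's inequality, and $\nu\to0$ by \eqref{eq:size}. Then \eqref{eq:cons}--\eqref{eq:lin} give $T-S=o_p(1)$. Theorem \ref{thm:sum} and \eqref{eq:lyap} give $S\overset d\to\mathcal N(0,I_k)$.

For part (1), fix $\eta<\min\{r_0,1/2\}$ with $(K+2)\eta\le1/(2K)$, and let
\[
\mathcal E:=\{\|\hat\theta_N-\theta^*\|<\eta,\ \tilde b\le K+1,\ \nu\|U\|\le\eta\}.
\]
By \eqref{eq:var}, \eqref{eq:size}, and \eqref{eq:cons}, $\PP(\mathcal E^c)\le C\nu^2\le C\ell^2$. On $\mathcal E$, \eqref{eq:lin} applies, and the right side of \eqref{eq:hess} is at most $C\nu\|W\|$. Using \eqref{eq:size} again,
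\begin{equation}\label{eq:T0}
\|T_0-S\|\le C\frac{\nu\Gamma}{\sqrt\lambda}\|W\|^2\le C\ell\|W\|^2\qquad\text{on }\mathcal E.
\end{equation}
Since $|(N/\rho M)^{1/2}-1|\le\nu\|U\|\le1/2$ on $\mathcal E$, the same bound holds for $\|T-S\|$. The summands of $W$ have $p$th moments at most $C\rho(\lambda^{-p/2}+\Gamma^{-p})\le C\rho\lambda^{-p/2}$. By \eqref{eq:lyap}, Lemma \ref{lem:pert} applies and gives the result. \qed

\subsection{Proofs for Section 3}

We derive the concentration of squared cluster totals from the normal approximation itself. The idea is reminiscent of Raikov's theorem for independent summands.

\begin{lemma}\label{lem:sq}
Let $\zeta_i$ be a real function of $(R_i,X_i)$ with $\E|\zeta_i|^p\le C\rho$. Let $\Pi:=\sum_c(\sum_{i\in c}\zeta_i)^2$, let $\tau^2\ge\max\{\lambda,\E\Pi\}$, and put $\Omega:=(\Pi-\E\Pi)/\tau^2$. If $\ell\to0$, then $\Omega=o_p(1)$. If $p\ge4$, then $\E\Omega^2\le C\ell^2$.
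\end{lemma}

\noindent\textbf{Proof:}
Let $Z$ and $e_c$, one for each cluster, be standard normal variables independent of each other and of the data. Define
\[
T:=\tau^{-1}\Big(\sum_i(e_{g(i)}+e_{h(i)})\zeta_i+(\tau^2-\E\Pi)^{1/2}Z\Big).
\]
Given the data, $T$ is centered normal with variance $1+\Omega$, so $\mathbb V[T]=1$. The summands are centered and keep the two-way dependency graph. By \eqref{eq:lyap}, they satisfy $\sum_iw_i\E\mu_i^p\le C\ell^{p-2}$.

If $\ell\to0$, Theorem \ref{thm:sum} shows that the characteristic function $\E e^{-u^2(1+\Omega)/2}$ of $T$ tends to $e^{-u^2/2}$ for every $u$. The continuity theorem for Laplace transforms gives $1+\Omega\overset p\to1$. If $p\ge4$, the fourth cumulant of $T$ is $3\E\Omega^2$. By \eqref{eq:cum1} with $t=\infty$, it is at most $C\ell^2+C\ell^{4-p}\sum_iw_i\E\mu_i^p\le C\ell^2$. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:t}:}
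We keep the notation of the proof of Theorem \ref{thm:main} and work on $\mathcal E$. Scale $a$ so that $v:=L^{-1}a$ is a unit vector. Let $\hat v:=\tilde L(\hat\theta_N)^{-1}a$ and $\zeta_i:=R_iv'm_i(\theta^*)$, and define
\[
\hat\tau^2:=\sum_c(\hat v'\tilde m_c(\hat\theta_N))^2,\qquad
\tilde\tau^2:=\sum_c\Big(\sum_{i\in c}\zeta_i\Big)^2,\qquad
\tau^2:=\E\tilde\tau^2,\qquad\sigma^2:=v'\Sigma v.
\]
Then $\tau^2\ge\sigma^2\ge\lambda$ and $r_M=\sigma/\tau$. With the unit vector $u:=\Sigma^{1/2}v/\sigma$,
\begin{equation}\label{eq:trep}
t_N/r_M=(\tau/\hat\tau)\,u'T_0.
\end{equation}
By \eqref{eq:hess} and \eqref{eq:lin}, $\|\hat v\|\le2$ and $\|\hat v-v\|+\|\hat\theta_N-\theta^*\|\le C\nu\|W\|$. Let
\[
B^2:=\sum_c\Big(\sum_{i\in c}R_i\big(\|m_i(\theta^*)\|+\|\nabla m_i(\theta^*)\|+b_i\big)\Big)^2,
\]
so that $\E B^2\le C\Gamma^2$. The triangle inequality gives $|\hat\tau-\tilde\tau|\le C\nu\|W\|B$. By \eqref{eq:size},
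\begin{equation}\label{eq:tau}
|\hat\tau/\tau-1|\le C\ell\|W\|\,B/\Gamma+|\tilde\tau^2/\tau^2-1|.
\end{equation}
If $\ell\to0$, the right side is $o_p(1)$ by Lemma \ref{lem:sq}. Part (1) follows from \eqref{eq:T0}, \eqref{eq:trep}, and Theorem \ref{thm:sum}.

Now let $p\ge6$, so that $\alpha=1$. Append to $U$ the coordinate
\[
\frac{\tilde\tau^2-\tau^2}{\ell\tau^2}=\sum_c\sum_{i,j\in c}\frac{\zeta_i\zeta_j-\E[\zeta_i\zeta_j]}{\ell\tau^2},
\]
whose second moment is bounded by Lemma \ref{lem:sq}. The enlarged $W$ is a sum indexed by units $i$ and by triples $(c,i,j)$. Join two indices if a unit of one shares a cluster with a unit of the other. This is a dependency graph by Assumption \ref{as2}.

Give unit $i$ the weight $w_i/6$ and the triple $(c,i,j)$ the weight $w_iw_j/6$. The indices that involve a given unit $l$ have total weight at most $w_l/2$. Each index involves at most two units, so the new weights are admissible. Since $3\le p/2\le J$, we have $\psi(x)\le x^{p/2}$. The triples therefore contribute at most
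\[
C\ell^{-p}\lambda^{-p/2}\sum_c\sum_{i,j\in c}w_iw_j\big(\E|\zeta_i/w_i|^p+\E|\zeta_j/w_j|^p\big)\le C\ell^{-2}
\]
to the left side of \eqref{eq:cond}, by \eqref{eq:lyap}. The units contribute at most $C\ell^{-2}$, as before.

Applying Lemma \ref{lem:sq} to $B^2$, with a constant multiple of $\Gamma^2$ as the scale, gives $\PP(B>C\Gamma)\le C\ell^2$. By \eqref{eq:tau} and Chebyshev's inequality, $|\hat\tau/\tau-1|\le C\ell\|W\|\le1/2$ outside an event of probability at most $C\ell^2$. Together with \eqref{eq:T0}, this gives $\|(\tau/\hat\tau)T_0-S\|\le C\ell\|W\|^2$ outside such an event. Part (2) follows from \eqref{eq:trep} and Lemma \ref{lem:pert}, applied to half-spaces. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88, 265--296.

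Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2023). When should you adjust standard errors for clustering? \emph{Quarterly Journal of Economics} 138, 1--35.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete and Computational Geometry} 10, 411--420.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probability Theory and Related Fields} 72, 289--303.

Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{Journal of Statistical Planning and Inference} 113, 385--402.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 66, 379--386.

Cai, Z.-J., Q.-M. Shao, and Z.-S. Zhang (2026). Refined Berry--Esseen bounds under local dependence. arXiv:2602.02217.

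Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business and Economic Statistics} 29, 238--249.

Chen, L. H. Y. and X. Fang (2011). Multivariate normal approximation by Stein's method: The concentration inequality approach. arXiv:1111.4073.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Annals of Probability} 32, 1985--2028.

Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2018). Asymptotic results under multiway clustering. arXiv:1807.07925.

Fang, X. (2016). A multivariate CLT for bounded decomposable random vectors with the best known rate. \emph{Journal of Theoretical Probability} 29, 1510--1523.

Fang, X. (2019). Wasserstein-2 bounds in normal approximation under local dependence. \emph{Electronic Journal of Probability} 24.

F\'eray, V., P.-L. M\'eliot, and A. Nikeghbali (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.

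G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Annals of Probability} 19, 724--739.

Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

Hounyo, U., J. Lin, X. Song, and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Janisch, M. (2026). A truncated-moment Berry--Esseen bound for dependency graphs. arXiv:2611.36519.

Janisch, M. and T. Leh\'ericy (2024). Berry--Esseen-type estimates for random variables with a sparse dependency graph. \emph{Journal of Theoretical Probability} 37. arXiv:2212.02590.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability} 16, 305--312.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

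Liu, T. and M. Austern (2023). Wasserstein-$p$ bounds in the central limit theorem under local dependence. \emph{Electronic Journal of Probability} 28.

Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift} 44, 612--618.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

Michelen, M. and J. Sahasrabudhe (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In T. A. Bak (Ed.), \emph{Statistical Mechanics: Foundations and Applications}. Benjamin.

Tian, P., J. Liu, L. Shi, and P. Ding (2026). Causal inference in two-sided randomization designs: Factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.

Xu, R. and L. Yap (2024). Clustering with potential multidimensionality: Inference and practice. arXiv:2411.13372.

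Yap, L. (2023). Asymptotic theory for two-way clustering. arXiv:2301.03805.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

\endgroup
\end{document}
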